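# Nash's Theorem for Affine Commutative Monads: Classifying Strict and Symmetric Utility Scales Using Real Closed Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic open games use little about the distribution monad beyond its commutativity. We ask which other effects satisfy Nash's existence theorem. Let an affine commutative monad on $\mathsf{Set}$ act monotonically on a totally ordered set of utilities, and require equilibrium strategies to be supported on pure best replies. Suppose first that the utilities have endpoints and an order-reversing symmetry. We prove that all finite games have equilibria if and only if the action is, up to elementary extension, a homomorphic image of ordinary expectation over a real closed field. These actions are classified by the bounded totally ordered semirings with the intermediate value property, and they satisfy every positive first-order theorem about finite real expectations. Suppose instead that the action is strictly monotone. Then all finite games have equilibria if and only if the action is expected utility over a real closed field. Neither result assumes any topology or arithmetic.

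## 1 Introduction

Ghani, Kupke, Lambert and Nordvall Forsberg [14] add mixed strategies to open games because finite games may lack pure equilibria, whereas Nash [18] guarantees mixed ones. They close by observing that most of their arguments need only a commutative monad, and propose modelling other effects in the same way. General frameworks for composing such games are given by Bolt, Hedges and Zahn [4] and by Atkey et al. [3]. This leaves open whether the reason for mixing survives. For which effects do equilibria exist?

Several sufficient conditions are known. Briec and Horvath [5] prove existence theorems for max-plus convexity, Radul [19] treats possibility capacities and max-plus payoffs, and Allamigeon, Gaubert and Meunier [2] study tropical bimatrix games. On the negative side, Fishburn [13] shows that equilibria can fail to exist for real probabilities with non-Archimedean utilities. The closest converse results we know concern means. Aczél [1] shows that a continuous, strictly increasing, idempotent binary operation on a real interval that commutes with itself is a weighted average after a change of coordinate. Burai, Kiss and Szokol [7] and Kiss and Okamura [17] remove continuity. These theorems start from the real line, and exclude effects such as nondeterminism, which are not strictly monotone.

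In this work we start from an arbitrary affine commutative monad acting monotonically on an arbitrary chain of utilities, and recover the numbers from the existence of equilibria. For chains with endpoints and an order-reversing symmetry, Theorem 17 shows that Nash's theorem holds exactly for quotients of probability over real closed fields, up to elementary extension. Nondeterministic, possibilistic and tropical mixing all arise in this way. For strictly monotone actions, Theorem 20 gives expected utility itself. For all other chains we prove a necessary condition (Theorem 11).

The proof has two parts. We first extract from the games a semiring with an intermediate value property. Here we borrow the linearisation of medial operations (cf. Ježek and Kepka [16]) and the encoding of equations by games (cf. Bubelis [6] and Daskalakis et al. [10]). We then lift this semiring to a field. Cherlin and Dickmann [9] show that ordered domains with the intermediate value property are convex subrings of real closed fields. Our semirings may have nilpotents and need not have additive cancellation, and Theorem 16 is a counterpart of their result in this generality.

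## 2 Compositional Game Theory with Effectful Strategies

Throughout, $T$ is a commutative monad on $\mathsf{Set}$ with unit $\eta$ and double strength $\ell$. We assume that $T$ is *affine*, i.e. $T\mathbf 1\cong\mathbf 1$. Sets of moves are finite and non-empty. For non-empty $B\subseteq Y$ we regard $TB$ as a subset of $TY$.

Let $\mathbb E:TR\to R$ be a $T$-algebra. For $\phi\in TY$ and $k:Y\to R$, write $\mathbb E_\phi k$ or $\mathbb E_{y\sim\phi}k(y)$ for $\mathbb E[T(k)\phi]$. With $g^\#$ denoting Kleisli extension, the algebra laws and affineness give
$$\mathbb E_{\eta(y)}k=k(y),\qquad \mathbb E_{g^\#\phi}k=\mathbb E_{y\sim\phi}\mathbb E_{g(y)}k,\qquad \mathbb E_{y\sim\phi}\,r=r, \tag{1}$$
and commutativity gives
$$\mathbb E_{y\sim\phi}\mathbb E_{z\sim\psi}k(y,z)=\mathbb E_{\ell(\phi,\psi)}k=\mathbb E_{z\sim\psi}\mathbb E_{y\sim\phi}k(y,z). \tag{2}$$
A *coin* is an element $t\in T\mathbf 2$, where $\mathbf 2=\{1,0\}$. We write $t(x_1,x_0)$ for $\mathbb E_{i\sim t}\,x_i$.

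**Definition 1.** A *scale* is a totally ordered $T$-algebra $R$, with at least two elements, such that every $\mathbb E_\phi:R^Y\to R$ is monotone. A scale is

- *strict* if, for every $\phi$ and every coordinate, $\mathbb E_\phi$ is either independent of that coordinate or everywhere strictly increasing in it;
- *symmetric* if it has a least element, a greatest element and an order-reversing algebra automorphism $\neg$.

Strictness is a form of the independence axiom. Symmetry says that zero-sum games can be expressed. An unbounded scale with an order-reversing involutive automorphism, such as $\mathbb R$, is the union of its symmetric intervals $[\neg c,c]$, and every finite game takes place in one of these.

Open games and their parallel composition are defined as in [14], with $T$ in place of the distribution monad $\mathcal D$. Thus $\ell(\phi_1,\phi_2)$ is an equilibrium of $\mathcal G_1\otimes\mathcal G_2$ when each $\phi_i$ is an equilibrium of $\mathcal G_i$ for the utility obtained by averaging out the other component. We need only the following games.

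**Definition 2.** The *player* $\mathcal A_Y:(\mathbf 1,R)\to(Y,R)$ has strategy set $Y$, the evident play and coutility functions, and equilibrium function $E(k)=T(\arg\max k)$.

A *finite game* is a composite $\mathcal A_{Y_1}\otimes\dots\otimes\mathcal A_{Y_n}$ together with utilities $k_i:\prod_jY_j\to R$. By (2), its equilibria are the $\ell(\phi_1,\dots,\phi_n)$ such that, for every $i$,
$$\phi_i\in T\big(\arg\max\nolimits_{y\in Y_i}\ \mathbb E_{y_{-i}\sim\phi_{-i}}\,k_i(y,y_{-i})\big).$$
The scale $R$ is *Nash* if every finite game has an equilibrium.

By monotonicity, no mixed deviation from an equilibrium is profitable. For strict scales, this weaker condition defines the same existence problem. Indeed, if $\mathbb E_\phi k=\max k$, then $\mathbb E_\phi$ is independent of the non-maximal coordinates, so pushing $\phi$ forward along a retraction onto $\arg\max k$ does not change $\mathbb E_\phi$. For $\mathcal D$ acting on $\mathbb R$ we recover the players of [14].

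Without strictness the weaker condition can be vacuous: if expectation is maximum, then playing every move is always optimal (cf. [19]). Affineness excludes a similar degeneracy. For the exceptions monad, quitting belongs to every $TB$, so it is always an equilibrium for everybody to quit.

We do not use the sequential composition of [14]. As defined there, precomposition with the identity replaces an equilibrium set by its convex hull, so the unit law needs a convexity hypothesis. This does not affect parallel composition.

**Example 3.** Let $T$ be the non-empty finite powerset monad. The free algebra $T\mathbf 2$, ordered as $\{0\}<\{0,1\}<\{1\}$, is a symmetric scale whose elements mean "lose", "might win" and "win". Matching Pennies has an equilibrium in which both players choose nondeterministically. We will see that this scale is Nash. The same monad acts on $\mathbb R$ by taking minima, and Lemma 7 shows that this second scale is not Nash.

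## 3 Real Closed Semirings

We now describe the numbers that will emerge from a Nash scale.

**Definition 4.** An *ordered semiring* is a commutative semiring $S$ with a total order in which $0$ is least and both operations are monotone. Its *bounded part* $S^\flat$ consists of the elements below some natural number, and $S$ is *bounded* if $S=S^\flat$.

We say that $S$ has *intermediate values in degree $d$* if, for all $f,g\in S[X]$ of degree at most $d$ with $f(0)\le g(0)$ and $f(1)\ge g(1)$, there is $x\le1$ with $f(x)=g(x)$. It is *real closed* if this holds for all $d$.

Write $\mathcal D_S$ for the affine commutative monad of finitely supported $S$-valued functions with sum $1$. For an ordered field $F$, write $\mathcal D_F$ for $\mathcal D_{F_{\ge0}}$. A *weighting* $w:T\to\mathcal D_S$ is a family of maps $TY\to\mathcal D_SY$, $\phi\mapsto w_\phi$, for finite non-empty $Y$, that preserves units and Kleisli extensions.

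**Lemma 5.** *Let $S$ have intermediate values in degree $1$.*

*(a) If $x\le y$, then $x=zy$ for some $z\le1$, and $y=x+z'$ for some $z'$. In particular, elements $\ge1$ are invertible, and $S$ is a $\mathbb Q_{\ge0}$-algebra.*

*(b) If $x+z=y+z$, and $z\le Nx$ and $z\le Ny$ for some integer $N\ge1$, then $x=y$.*

*(c) If $0\ne1$, then $\mathcal D_S\mathbf 2$ is a symmetric scale for $\mathcal D_S$, where $(u,v)\le(u',v')$ means $u\le u'$ and $v\ge v'$.*

*(d) A weighting into $\mathcal D_S$ is surjective if, for each $x\le\frac12$, its image contains a coin $(x,\bar x)$ with $x\le\bar x$.*

*Proof.* (a) Solve $yX=x$ and $x+yX=y$.

(b) By induction, $Nx+z=Ny+z$. Writing $Nx=z+u$ and adding $u$ gives $2Nx=Nx+Ny$. Symmetrically $2Ny=Nx+Ny$, and $2N$ is invertible.

(c) The symmetry swaps the two components, and only totality needs proof. Suppose $u<u'$ and $v<v'$, and without loss of generality $u\le v$. Then $1=u+v\le u+v'\le u'+v'=1$. Cancelling $u$ by (b) gives $v=v'$, a contradiction.

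(d) We use induction on $|Y|$, the case $|Y|=1$ being trivial. Merge two points of weights $u\le v$, and lift the merged distribution. Since $2u\le u+v$, part (a) gives $x\le\frac12$ with $x(u+v)=u$. For the corresponding coin, $u+\bar x(u+v)=u+v$, so $\bar x(u+v)=v$ by (b). Kleisli composition with this coin therefore splits the merged point correctly. ∎

By (a), a real closed semiring has intermediate values on every interval: write the interval as $[u,u+z]$ and substitute $u+zX$ for $X$.

For an ordered field $K$, let $\mathcal O_K$ be the valuation ring of elements bounded in absolute value by an integer, and let $\mathcal O_K^+$ be its non-negative part. Write $v$ for the valuation and $\mathrm{st}:\mathcal O_K\to\mathbb R$ for the standard part, which is the residue map.

**Example 6.** If $F$ is a real closed field, then every ordered semiring that is a homomorphic image of $\mathcal O_F^+$ is real closed. Indeed, either an endpoint solves the equation, or both inequalities are strict and lift to $F$. This gives $\mathbb R_{\ge0}$. It gives the semiring of leading terms, in which $x$ and $ux$ are identified when $\mathrm{st}\,u=1$. Taking $F$ to be a Hahn field, it gives the max-plus semiring $\Gamma_{\le0}\cup\{-\infty\}$ of any divisible ordered abelian group $\Gamma$.

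Further examples are $([0,1],\max,*)$ for a continuous t-norm $*$, and any chain with endpoints under $\max$ and $\min$. In the latter, $f(x)$ is the median of $f(0)$, $x$ and $f(1)$, so $x=g(0)$ solves the equation. Its scale $\mathcal D_S\mathbf 2$ is the binary possibilistic utility of Giang and Shenoy [15].

## 4 Equilibria Force Expectations to Be Weighted Sums

In this section, $R$ is any scale in which all $2\times2$ games have equilibria. Fix any elements $\bot<\top$ of $R$. The interval $I=[\bot,\top]$ is closed under expectations, by monotonicity and (1).

### 4.1 Coins from Matching Pennies

Our games are built from pairs of players with moves in $\mathbf 2$, a *mover* and a *judge*. The mover receives $\top$ for matching the judge and $\bot$ otherwise. Since $T$ is affine, a player with a unique best move plays it purely. Hence, in equilibrium, if the judge strictly prefers $i$, then the mover plays $\eta(i)$.

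**Lemma 7.** *If $x_0\le y_0$ and $x_1\ge y_1$ in $R$, then $t(x_1,x_0)=t(y_1,y_0)$ for some coin $t$. In particular, whenever $a\le b\le c$, there is a coin $t$ with $t(c,a)=b$. There is also a coin $h$ with $h(\top,\bot)=h(\bot,\top)$.*

*Proof.* If either inequality is an equality, take a pure coin. Otherwise, when the mover plays $i$, pay the judge $x_i$ for move $0$ and $y_i$ for move $1$. Let $t$ be the mover's equilibrium strategy. If $t(x_1,x_0)<t(y_1,y_0)$, then $t=\eta(1)$, so $x_1<y_1$. The opposite strict inequality gives $x_0>y_0$. Both are impossible. ∎

### 4.2 The semiring of an interval

Fix $h$ as in Lemma 7. For each $x\in I$, choose a coin $t_x$ with $t_x(\top,\bot)=x$. Define
$$x\oplus y=h(x,y),\qquad xy=t_x(y,\bot),\qquad \theta=\top\oplus\bot .$$

Regard $t_x$ and $t_y$ as elements of $T\{\top,\bot\}$. Then (1) and (2) give $h(x,y)=\mathbb E_{a\sim t_x}\mathbb E_{b\sim t_y}h(a,b)$, so $\oplus$ is commutative on $I$. By (2) it is also medial:
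$$(x\oplus y)\oplus(z\oplus u)=(x\oplus z)\oplus(y\oplus u).$$
The balanced mean of four elements is therefore invariant under all permutations. So is the balanced mean of eight elements, since we may permute within each half and also permute the four pairs.

By (2),
$$t_x(y,\bot)=t_x\big(t_y(\top,\bot),t_y(\bot,\bot)\big)=t_y(x,\bot).$$
The product is thus commutative, monotone and independent of the choice of coins. Again by (2), $x\cdot\mathbb E_\phi k=\mathbb E_\phi(x\cdot k)$ for every $\phi$ and every $I$-valued $k$. In particular, the product distributes over $\oplus$ and satisfies $x(yz)=y(xz)$, so it is associative. It has unit $\top$ and zero $\bot$, and $\theta x=x\oplus\bot$.

Let $S$ be the localisation of this commutative monoid at $\theta$. Its elements are fractions $x/\theta^n$, and $x/\theta^n=y/\theta^n$ exactly when $\theta^mx=\theta^my$ for some $m$. Define $\le$ in the same way, put
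$$x/\theta^n+y/\theta^n=(x\oplus y)/\theta^{n+1},$$
and let $\iota:I\to S$ be the canonical map.

**Proposition 8.** *$S$ is a bounded ordered semiring, and $\iota$ is monotone with image $[0,1]$. There is a weighting $w:T\to\mathcal D_S$ such that*
$$\iota(\mathbb E_\phi k)=\sum_{y\in Y}w_\phi(y)\,\iota(k(y))\qquad\text{for all }\phi\in TY,\ k:Y\to I. \tag{3}$$

*Proof.* Addition is well defined, and multiplication distributes over it, because multiplication distributes over $\oplus$. Addition is commutative with unit $\iota\bot$. It is associative because the numerator of a triple sum is $(x\oplus y)\oplus(z\oplus\bot)$, which is symmetric in $x,y,z$. The order is total, both operations are monotone, and $0$ is least. Since $2=\top/\theta$, we have $x/\theta^n\le2^n$.

If $x/\theta^n\le1$, then $\theta^mx\le\theta^{m+n}$ for some $m$. Lemma 7 gives a coin $t$ with $\theta^mx=t(\theta^{m+n},\bot)=z\theta^{m+n}$, where $z=t(\top,\bot)$. Hence $x/\theta^n=\iota z$.

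The operation $\mathbb E_\phi$ commutes with $\oplus$ and with multiplication by elements of $I$. It therefore induces an $S$-linear map $S^Y\to S$, given by $k/\theta^n\mapsto(\mathbb E_\phi k)/\theta^n$. Its coefficients are $w_\phi(y)=\iota(\mathbb E_\phi\delta_y)$, where $\delta_y$ is $\top$ at $y$ and $\bot$ elsewhere. This proves (3). The laws (1) then show that the coefficients sum to $1$, and that $w$ preserves units and Kleisli extensions. ∎

Localisation can identify elements of $I$, but not two elements of its lower half.

**Lemma 9.** *The map $\iota$ is injective on $[\bot,\theta]$.*

*Proof.* We claim that $\theta^2x=\theta^2y$ implies $\theta x=\theta y$. The hypothesis says that $(x,\bot,\bot,\bot)$ and $(y,\bot,\bot,\bot)$ have the same mean. Now $\theta x$ is the mean of $(x,x,x,x,\bot,\bot,\bot,\bot)$. By permutation invariance, we can group any one $x$ with three copies of $\bot$ and replace it by $y$. Doing so four times proves the claim.

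By induction, $\theta^{m+1}x=\theta^{m+1}y$ implies $\theta x=\theta y$. Finally, every element of $[\bot,\theta]$ has the form $\theta x$, by Lemma 7. ∎

### 4.3 Polynomial equations as games

**Proposition 10.** *The semiring $S$ has intermediate values in degree $1$, and $w$ is surjective. If all finite games with two moves per player have equilibria, then $S$ is real closed.*

*Proof.* Let $f=\sum_{j\le d}f_jX^j$ and $g=\sum_{j\le d}g_jX^j$. We may assume $f(0)<g(0)$ and $f(1)>g(1)$. After dividing by a power of $2$, we may also assume $f(1)\le1$. Choose $\hat f,\hat g:\mathbf 2^d\to I$ with
$$\iota\hat f(\epsilon)=\sum_jf_j\,\epsilon_1\cdots\epsilon_j,\qquad \iota\hat g(\epsilon)=\sum_jg_j\,\epsilon_1\cdots\epsilon_j .$$
Take $d$ movers, each with their own judge, and write $\epsilon_i$ for the move of mover $i$. Pay the judges as follows.

- Judge $1$ receives $\hat f(\epsilon)$ for move $0$ and $\hat g(\epsilon)$ for move $1$.
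- For $i\ge2$, judge $i$ receives $\epsilon_i$ for move $0$ and $\epsilon_1$ for move $1$, where $1$ and $0$ are read as $\top$ and $\bot$.

In an equilibrium, let mover $i$ play $t_i$, and put $x_i=t_i(\top,\bot)$. If $x_i<x_1$, then $t_i=\eta(1)$, so $x_i=\top$, which is absurd. Similarly $x_i>x_1$ is impossible. All the movers' coins therefore give the same weight $x=\iota x_1$ to move $1$.

Apply (3) repeatedly, using that the two weights of each coin sum to $1$. The expected payoffs of judge $1$ then have images $f(x)$ and $g(x)$ under $\iota$. If $f(x)<g(x)$, this judge strictly prefers $1$, so $x=1$, contradicting $f(1)>g(1)$. If $f(x)>g(x)$, then $x=0$, which is also impossible. Thus $f(x)=g(x)$. For $d=1$ the game is $2\times2$.

For surjectivity we use Lemma 5(d). For $x=\frac12$, take $h$. For $x<\frac12$, take any coin whose first weight is $x$. Its second weight $\bar x$ exceeds $x$, since otherwise $1=x+\bar x\le2x$. ∎

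We have now assembled a representation that needs neither symmetry nor strictness.

**Theorem 11.** *Let $R$ be any Nash scale, and $I=[\bot,\top]$ a non-degenerate interval in it. There are bounded real closed semirings $S$ and $S'$, surjective weightings $T\to\mathcal D_S$ and $T\to\mathcal D_{S'}$, a monotone map $\iota:I\to S$ and an antitone map $\iota':I\to S'$, such that both maps satisfy (3) and $(\iota,\iota')$ is injective.*

*Proof.* For a player with two moves, reversing the order of $R$ has the same effect as exchanging the payoffs of the two moves. The construction therefore also applies to the reversed order, with the same $h$ and $\theta$, and yields $S'$ and $\iota'$. Let $x<y$. If $x<\theta$, then $\iota x<\iota\min(y,\theta)\le\iota y$ by Lemma 9. Otherwise both elements lie in $[\theta,\top]$, where $\iota'$ is injective. ∎

## 5 Real Closed Semirings Lift to Real Closed Fields

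We have used only equations in one unknown. To recover all equilibria from them, we lift the semiring to a field.

A *place* from an ordered field $K$ to an ordered semiring $S$ is a semiring homomorphism $q:\mathcal O_K^+\to S$. It is automatically monotone, and so takes values in $S^\flat$.

Real closedness is a first-order property, so it passes to elementary extensions. In Sections 5.1 and 5.2, $S$ is a $\kappa$-saturated real closed semiring, not necessarily bounded, and $q$ is a place from a field $K$ with $|K|<\kappa$. We use saturation in the following form [8]: a system of fewer than $\kappa$ equations over $S$ has a solution if each of its finite subsystems does.

### 5.1 Transcendental extensions

**Lemma 12.** *Let $K$ be real closed, and let $r\le1$ in $S$ lie outside the image of $q$. Then $q$ extends to a place from an ordered field $K(\xi)$, with $\xi\mapsto r$.*

*Proof.* Every cut of a real closed field defines an ordering of its rational function field. Order $K(\xi)$ so that $0<\xi<1$ and, for $a\in[0,1]_K$, we have $a<\xi$ exactly when $q(a)<r$.

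Let $Z$ be a finite set of non-zero elements of $\mathcal O^+_{K(\xi)}$. By saturation, it suffices to extend $q$, with $\xi\mapsto r$, to some subsemiring containing $Z$ and $\xi$.

*Removing subtraction.* Each $z\in Z$ is a positive constant times a product of integer powers of factors $|\xi-e|$ and $(\xi-e)^2+e'^2$, with $e,e'\in K$. Choose $a,b\in[0,1]_K$ on opposite sides of $\xi$, with none of these $e$ strictly between them. Put $s=(\xi-a)/(b-\xi)>0$. Exchanging $a$ and $b$ if necessary, we have $s<1$. Moreover
$$\xi=\frac{a+bs}{1+s},\qquad |\xi-e|=\frac{|a-e|+|b-e|\,s}{1+s}.$$
So each $z\in Z$ is a quotient of polynomials in $s$ with non-negative coefficients. Dividing both by the largest term of the denominator gives
$$z=\frac{\sum_i m_i}{1+\sum_jm'_j},$$
where every $m_i$ and $m_j'$ is a monomial $cs^n$ with $c\in K_{>0}$ and $n\in\mathbb Z$. The $m'_j$ are at most $1$. The $m_i$ are bounded by an integer, because $z$ is. After splitting them into equal parts, we may assume that all the monomials are at most $1$.

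*Reducing to two generators.* For $n\ne0$, the inequality $cs^n\le1$ says that $c^{-1/n}\in K$ is an upper bound for $s$ if $n>0$, and a lower bound if $n<0$. Let $\beta$ be the least of $1$ and these upper bounds. Let $\alpha$ be the greatest of $0$ and these lower bounds. Put
$$x=s/\beta,\qquad y=\alpha/s,\qquad \gamma=xy=\alpha/\beta .$$
For $n\ge0$ we have $cs^n=(c\beta^n)x^n$, and for $n<0$ we have $cs^n=(c\alpha^n)y^{-n}$. In both cases the coefficient is at most $1$. So all our monomials lie in the semiring $B=\mathcal O_K^+[x,y]$.

As $s$ is transcendental, each element of $B$ has a unique form $\sum_{i\ge0}c_ix^i+\sum_{j>0}d_jy^j$ with coefficients in $\mathcal O_K^+$, the second sum being omitted if $\alpha=0$. Consequently, any $\hat x,\hat y\in S$ with $\hat x\hat y=q(\gamma)$ define an extension of $q$ to $B$. Since elements $\ge1$ of $S$ are invertible, it extends further to the semiring $\{u/(1+u'):u,u'\in B\}$. This semiring contains $Z$ and $\xi$.

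*Sending $\xi$ to $r$.* The function $\Xi(X)=(a+b\beta X)/(1+\beta X)$ is monotone or antitone on $X\ge0$, and $\gamma<x<1$. Hence $\xi=\Xi(x)$ lies between the elements $\Xi(\gamma)$ and $\Xi(1)$ of $[0,1]_K$. By the choice of ordering, $r$ lies between their images under $q$. The equation
$$q(a)+q(b\beta)X=r\,\big(1+q(\beta)X\big)$$
therefore has a solution $\hat x\in[q(\gamma),1]$. Lemma 5(a) supplies $\hat y$, and the resulting homomorphism sends $\xi$ to $r$. ∎

### 5.2 Algebraic extensions

We use three standard results.

**Fact 13.**

*(a) An ordered field $K$ is real closed if $\mathcal O_K$ is henselian, its residue field is real closed, and its value group $vK$ is divisible.*

*(b) Let $K'=K(\zeta)$ be a finite ordered extension. Suppose that the minimal polynomial $f$ of $\zeta$ lies in $\mathcal O_K[X]$, and that $\mathrm{st}\,f'(\zeta)\ne0$. Then $vK'=vK$, and every element of $\mathcal O_{K'}$ is a quotient of elements of $\mathcal O_K[\zeta]$ whose denominator has non-zero standard part.*

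*(c) (Perron's lemma.) Finitely many non-negative elements of a totally ordered abelian group always lie in a monoid generated by finitely many $\mathbb Z$-independent positive elements.*

For (a) see Engler and Prestel [12, §4.3], and for (c) see Elliott [11]. We recall the argument for (b). The ring $\mathcal O_{K'}$ is a localisation of the integral closure $C$ of $\mathcal O_K$ in $K'$, and $f'(\zeta)C\subseteq\mathcal O_K[\zeta]$. This gives the second assertion. Over the henselisation of $K$, which has value group $vK$, the minimal polynomial of $\zeta$ reduces to a power of an irreducible polynomial. The reduction has a simple root, so it is irreducible. The residue degree thus equals the degree, and the value group does not grow.

Our plan is to extend the additive and multiplicative parts of $q$ separately. Let $A$ be the ring of formal differences of $S^\flat$, with canonical map $x\mapsto[x]$. By Lemma 5(a), the group of units of $S^\flat$ is
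$$U=\{x\in S^\flat: x\ge1/n\text{ for some }n\}.$$
By Lemma 5(b), the map $[-]$ is injective on $U$. Call a ring homomorphism $\mathcal O_{K'}\to A$ *positive* if it sends positive units into $[U]$. If $A=0$, this is automatic.

If $A\ne0$, then $\mathbb Q_{\ge0}$ embeds in $S$. The formula $\mathrm{st}\,x=\inf\{\rho\in\mathbb Q_{\ge0}:x\le\rho\}$ then defines a homomorphism $S^\flat\to\mathbb R$, and hence a homomorphism $A\to\mathbb R$. If $[u]-[u']$ has positive standard part, then $u=u'+z$ with $z\in U$, so $[u]-[u']\in[U]$. Therefore elements of $A$ with non-zero standard part are invertible, and any homomorphism preserving standard parts is positive.

The place $q$ induces a ring homomorphism $\chi_q:\mathcal O_K\to A$, which preserves standard parts when $A\neq0$.

**Lemma 14.** *Let $K'$ be an ordered field, $G$ a subgroup of $K'_{>0}$ with $vG=vK'$, and $M=G\cap\mathcal O_{K'}$. Let $q_1:M\to S^\flat$ be a homomorphism of multiplicative monoids. If a positive homomorphism $\chi:\mathcal O_{K'}\to A$ satisfies $\chi(m)=[q_1(m)]$ for all $m\in M$, then $q_1$ extends to a place from $K'$.*

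*Proof.* For a positive unit $u$, let $\tilde\chi(u)$ be the unique element of $U$ with class $\chi(u)$. Each non-zero element of $\mathcal O_{K'}^+$ has the form $mu$ with $m\in M$ and $u$ a positive unit. Set $q'(mu)=q_1(m)\tilde\chi(u)$ and $q'(0)=0$.

Two factorisations differ by a unit $e\in G$. Both $e$ and $e^{-1}$ lie in $M$, so $q_1(e)\in U$, and hence $q_1(e)=\tilde\chi(e)$. Thus $q'$ is well defined. It is multiplicative, and $[q'(x)]=\chi(x)$.

For $0\le z\le1$, the elements $q'(1+z)$ and $1+q'(z)$ lie in $U$ and have the same class, so they are equal. Multiplying by $q'(y)$ gives $q'(y+zy)=q'(y)+q'(zy)$. Every sum has this form, so $q'$ is additive. ∎

**Lemma 15.** *The place $q$ extends to the real closure $L$ of $K$.*

*Proof.* By Zorn's lemma, we may assume that $q$ extends to no larger subfield of $L$. We verify the hypotheses of Fact 13(a), which gives $K=L$.

*Simple real roots lift.* Let $f\in\mathcal O_K[X]$ be monic, and let $\rho\in\mathbb R$ be a simple root of $\mathrm{st}\,f$. After an integer translation, $\rho>0$. Choose rationals $0<\rho_0<\rho<\rho_1$ such that $[\rho_0,\rho_1]$ contains no other root of $\mathrm{st}\,f$. Then $f$ changes sign on this interval, so it has a root $\zeta\in L$ with $\mathrm{st}\,\zeta=\rho$. Since $\mathcal O_K$ is integrally closed, the minimal polynomial of $\zeta$ has all these properties too, and we replace $f$ by it. Put $K'=K(\zeta)$.

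We extend $\chi_q$ to a positive homomorphism $\chi$ on $\mathcal O_{K'}$. If $A=0$, there is nothing to do. Otherwise, write $f=f_+-f_-$ with $f_\pm\in\mathcal O_K^+[X]$. The images of $f_+$ and $f_-$ in $S[X]$ agree at some $s\in[\rho_0,\rho_1]$, and necessarily $\mathrm{st}\,s=\rho$. So $\zeta\mapsto[s]$ defines a homomorphism
$$\mathcal O_K[\zeta]=\mathcal O_K[X]/(f)\to A$$
that preserves standard parts. By Fact 13(b), it extends to $\mathcal O_{K'}$, still preserving standard parts, and $vK'=vK$.

Lemma 14, with $G=K_{>0}$, now extends $q$ to $K'$. By maximality $\zeta\in K$. This shows that $\mathcal O_K$ is henselian. It also shows that the residue field is relatively algebraically closed in $\mathbb R$, and hence real closed.

*The value group is divisible.* If not, there are a prime $p$ and $\zeta\in L_{>0}$ with $\zeta^p\in K$ and $v\zeta\notin vK$. Then
$$K'=K(\zeta)=\bigoplus_{0\le i<p}K\zeta^i,$$
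and non-zero elements of different summands have different values. So $G=K_{>0}\,\zeta^{\mathbb Z}$ satisfies $vG=vK'$. Put $M=G\cap\mathcal O_{K'}$.

We first find a monoid homomorphism $q_1:M\to S$ that agrees with $q$ on $M\cap K$. By saturation, it suffices to satisfy the required equations among finitely many $m_j\in M$. Choose an integer $N$ above all the $m_j$. By Fact 13(c), there are multiplicatively independent $e_1,\dots,e_l\in(0,1)_K$ generating a monoid that contains

- the element $1/N$,
- every $(m_j/N)^p$, and
- every $m_j/N$ that lies in $K$.

Each $q(e_i)$ has a $p$-th root in $S$. A choice of such roots defines a homomorphism on the free commutative monoid generated by the $e_i^{1/p}\in L$. It sends $1/N$ to a unit, so it extends after adjoining $N$. The enlarged monoid contains every $m_j$, and the homomorphism agrees with $q$ on those in $K$. Thus $q_1$ exists. Its values are bounded because $q_1(m)^p=q(m^p)$.

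The ring $\mathcal O_{K'}$ is the direct sum of the groups $\mathcal O_{K'}\cap K\zeta^i$, whose non-zero elements have the form $\pm m$ with $m\in M$. Define $\chi(\pm m)=\pm[q_1(m)]$ and $\chi(0)=0$. Any two elements of one summand are $\mathcal O_K$-multiples of a single $m$, and $\chi(cm)=\chi_q(c)\chi(m)$ for $c\in\mathcal O_K$. So $\chi$ is additive on each summand. As $q_1$ is multiplicative, $\chi$ extends to a ring homomorphism $\mathcal O_{K'}\to A$.

If $A\ne0$ and $m\in M\setminus K$, then $\mathrm{st}\,m=0$ and $(\mathrm{st}\,q_1(m))^p=\mathrm{st}\,q(m^p)=0$. Hence $\chi$ preserves standard parts. In either case $\chi$ is positive, and Lemma 14 extends $q$ to $K'$. This contradicts maximality. ∎

### 5.3 A lifting theorem

**Theorem 16.** *Every real closed semiring $S$ has an elementary extension $S^*$ whose bounded part is a homomorphic image of $\mathcal O_F^+$ for some real closed field $F$.*

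*Proof.* Start with $S_0=S$ and the canonical place from $F_0=\mathbb Q$. Given a place from $F_n$ to $S_n$, choose a $\kappa$-saturated elementary extension $S_{n+1}$ of $S_n$, with $\kappa>|S_n|+|F_n|$.

Well-order the interval $[0,1]$ of $S_n$. For each of its elements in turn, apply Lemma 15 and then, if the element is not yet in the image, Lemma 12. Take unions at limit stages, and apply Lemma 15 once more at the end. All fields involved have cardinality at most $|S_n|+|F_n|$. We obtain a real closed field $F_{n+1}\supseteq F_n$ and an extended place to $S_{n+1}$ whose image contains that interval. The image then contains $S_n^\flat$, since a bounded element is an integer multiple of an element $\le1$.

Take $F=\bigcup_nF_n$ and $S^*=\bigcup_nS_n$. ∎

## 6 Relating Effectful and Probabilistic Games

The *expectation structure* $\mathfrak E(R)$ of a scale is the following many-sorted structure. It has the ordered sort $R$. For each $n\ge1$, it has a sort $\mathrm{Op}_n$ consisting of the functions $\mathbb E_\phi:R^n\to R$, and an evaluation map $\mathrm{Op}_n\times R^n\to R$. For an ordered field $F$, we regard $[0,1]_F\cong\mathcal D_F\mathbf 2$ as a scale for $\mathcal D_F$. A sentence is *positive* if it is built from equations and weak inequalities using $\wedge$, $\vee$, $\forall$ and $\exists$.

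**Theorem 17.** *Let $T$ be an affine commutative monad and $R$ a symmetric scale. The following are equivalent.*

1. *Every finite game has an equilibrium.*
2. *Every finite game with two moves per player has an equilibrium.*
3. *There are a bounded real closed semiring $S$, a surjective weighting $w:T\to\mathcal D_S$, and an order isomorphism $R\cong\mathcal D_S\mathbf 2$ under which $\mathbb E_\phi k=\sum_yw_\phi(y)k(y)$.*
4. *Some elementary extension of $\mathfrak E(R)$ is a homomorphic image of $\mathfrak E([0,1]_F)$ for a real closed field $F$.*
5. *Every positive sentence true in $\mathfrak E([0,1]_{\mathbb R})$ is true in $\mathfrak E(R)$.*

*The semiring $S$ is unique up to isomorphism, and every bounded real closed semiring with $0\ne1$ occurs, for $T=\mathcal D_S$.*

*Proof.* The implication $1\Rightarrow2$ is trivial.

$2\Rightarrow3$. Apply Section 4 with $I=R$. By Propositions 8 and 10, $S$ and $w$ have the stated properties. Put $j(x)=(\iota x,\iota\neg x)$. For every coin $t$ we have $\neg t(\top,\bot)=t(\bot,\top)$, and so $j(t(\top,\bot))=w_t$. Hence $j$ maps $R$ onto $\mathcal D_S\mathbf 2$. It is monotone, and it preserves expectations by (3). Since $\neg\theta=\theta$, Lemma 9 shows that $\iota\neg$ is injective on $[\theta,\top]$. As in Theorem 11, $j$ is therefore injective.

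$3\Rightarrow4$. Weights can be recovered by evaluating at indicator functions, so $\mathrm{Op}_n\cong\mathcal D_S\{1,\dots,n\}$. Thus $\mathfrak E(R)\cong\mathfrak E(\mathcal D_S\mathbf 2)$, and this structure is definable in $S$ by formulas that do not depend on $S$.

Take $S^*$, $F$ and a place $q$ onto $(S^*)^\flat$ from Theorem 16. Then $\mathfrak E(\mathcal D_{S^*}\mathbf 2)$ is an elementary extension of $\mathfrak E(R)$. The place $q$ induces a weighting $\mathcal D_F\to\mathcal D_{S^*}$. Every $x\le\frac12$ in $S^*$ is $q(a)$ for some $a\le\frac12$, and then $q(a)\le q(1-a)$. So the weighting is surjective by Lemma 5(d). It preserves order and evaluation, and hence gives the required homomorphism.

$4\Rightarrow5$. By Tarski's theorem, $F$ and $\mathbb R$ are elementarily equivalent, and therefore so are their expectation structures. Positive sentences are preserved by surjective homomorphisms, and all sentences descend to elementary substructures.

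$5\Rightarrow1$. Fix sets of moves $Y_1,\dots,Y_n$. Existence of equilibria for all utilities is the sentence
$$\forall k\ \bigvee_{\emptyset\ne B_i\subseteq Y_i}\ \exists\phi_1\in\mathrm{Op}_{|B_1|}\cdots\exists\phi_n\in\mathrm{Op}_{|B_n|}\ \bigwedge_i\ \bigwedge_{y\in Y_i,\ b\in B_i}\mathbb E_{\phi_{-i}}k_i(y,-)\le\mathbb E_{\phi_{-i}}k_i(b,-),$$
where $k$ is a finite tuple of elements of $R$ and the expectations are iterated evaluations. This sentence is positive, and it holds over $\mathbb R$ by Nash's theorem [18].

For uniqueness, suppose that condition 3 holds with $S$, and let $\pi:R\to S$ be the first projection. Then $\pi(t(\top,\bot))=w_t(1)$. So $\pi$ preserves products and sends $\oplus$ to the arithmetic mean. It therefore induces a homomorphism $x/\theta^n\mapsto2^n\pi(x)$ from the semiring of Section 4 to $S$. This is surjective by boundedness and Lemma 5(a). It is injective because $\pi$ is injective on $[\bot,\theta]$, by Lemma 5(b). The last assertion follows from Lemma 5(c). ∎

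Condition 5 shows that the existence of equilibria has consequences which do not mention equilibria at all.

**Corollary 18.** *Let $R$ be a symmetric Nash scale, and identify elements of $TY$ with the same expectations. Then every $\rho\in T(Y\times Z)$ factors into a marginal in $TY$ and a conditional $Y\to TZ$. Moreover, every finite Markov chain $Y\to TY$ has a stationary state.*

*Proof.* The sentences
$$\forall\rho\ \exists\phi,g\ \forall k.\ \ \mathbb E_\rho k=\mathbb E_{y\sim\phi}\mathbb E_{z\sim g(y)}k(y,z)\qquad\text{and}\qquad\forall g\ \exists\phi\ \forall k.\ \ \mathbb E_\phi k=\mathbb E_{y\sim\phi}\mathbb E_{g(y)}k$$
are positive, and they hold over $\mathbb R$. ∎

We can also list the finite cases. The smallest is the three-element scale of Example 3.

**Corollary 19.** *The finite symmetric Nash scales are exactly the possibilistic ones, i.e. those in condition 3 of Theorem 17 for which $S$ is a finite chain under $\max$ and $\min$.*

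*Proof.* These semirings are real closed by Example 6. Conversely, if $R$ is finite, then so is $[0,1]\subseteq S$. Two powers of $\frac12$ therefore coincide, which forces $2=1$. Hence $S=[0,1]$, and addition is $\max$. Squaring is a monotone surjection of a finite chain, so it is the identity. For $x\le y$ we get $x=x^2\le xy\le x$, so multiplication is $\min$. ∎

For strict scales, we need neither symmetry, quotients nor elementary extensions. Say that $R$ is *expected utility over* an ordered field $F$ if there are a surjective weighting $w:T\to\mathcal D_F$ and an order isomorphism $u$ from $R$ onto a convex subset of $F$ such that
$$u(\mathbb E_\phi k)=\sum_yw_\phi(y)\,u(k(y)).$$

**Theorem 20.** *Let $T$ be an affine commutative monad and $R$ a strict scale.*

*(a) All $2\times2$ games have equilibria if and only if all two-player games do, if and only if $R$ is expected utility over an ordered field.*

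*(b) All three-player games have equilibria if and only if $R$ is Nash, if and only if $R$ is expected utility over a real closed field.*

*If the order of $R$ is Dedekind complete, then the field in either case is $\mathbb R$.*

*Proof.* (a) Suppose that all $2\times2$ games have equilibria, and apply Section 4 to an interval $I$. On $I$ the operation $h$ is commutative and non-constant, so it is strictly increasing in both arguments. For $x>\bot$, the coin $t_x$ depends on its first argument, so multiplication by $x$ is strictly increasing.

It follows that $\iota$ is injective, that addition in $S$ is cancellative, and that $S$ has no zero divisors. By Lemma 5(a), $S$ is the non-negative cone of an ordered domain, and it contains the interval $[0,1]_F$ of the fraction field $F$. As $S$ is bounded, $S=\mathcal O_F^+$. Thus $\iota:I\cong[0,1]_F$ and $w$ give the representation on $I$.

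Let $I'\supseteq I$ be a larger closed interval, with corresponding data $F'$, $w'$ and $\iota'$. Normalise $\iota'$ by a positive affine map to obtain $u'$ with $u'(\bot)=0$ and $u'(\top)=1$. Then $w'_\phi(y)=u'(\mathbb E_\phi\delta_y)$. Hence the bijection $u':I\to[0,1]_{F'}$ preserves products and sends $\oplus$ to the mean. It induces an isomorphism $F\cong F'$, under which $w=w'$ and $u'$ extends $\iota$. An affine function on an interval is determined by two values, so these extensions agree on overlaps. Their union is the required $u$.

Conversely, a two-player game over $F$ has an equilibrium over the real closure of $F$, by Nash's and Tarski's theorems. Once the sets on which the strategies are supported are fixed, the equilibrium conditions are linear inequalities over $F$. They therefore have a solution in $F$. Surjectivity of $w$ on these sets lifts the solution to $T$.

(b) If $F$ is real closed, the same transfer and lifting show that $R$ is Nash. Conversely, suppose that all three-player games have equilibria. Adding a player with one move, we see that (a) applies and supplies a field $F$. We adapt the idea of Bubelis [6].

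Let $f=\sum_{j\le d}f_jX^j\in F[X]$ satisfy $f(0)>0>f(1)$. The three players choose $\epsilon\in\mathbf 2$, $j\in\{0,\dots,d\}$ and $i\in\{0,\dots,d\}$ respectively. Put $n(\epsilon,j)=j+1$ if $\epsilon=1$ and $j<d$, and $n(\epsilon,j)=0$ otherwise. Their payoffs, rescaled into $u(R)$ by a positive affine map, are
$$\epsilon f_j,\qquad \mathbf 1_{i=j},\qquad \mathbf 1_{i=n(\epsilon,j)}-\mathbf 1_{i=j}.$$

In an equilibrium, let $x$ be the weight of $\epsilon=1$, let $p$ be the second player's distribution, and let $L_i$ be the third player's expected payoff from $i$, before rescaling. Then $\sum_iL_i=0$. If $p_i=0$, then $L_i\ge0$. If $p_i>0$, then $i$ is a best reply for the second player, so the third player uses it, and $L_i=\max L\ge0$. Hence every $L_i$ vanishes, which gives $p_j=p_0x^j$ with $p_0>0$.

The first player thus compares $p_0f(x)$ with $0$. If $f(x)>0$ then $x=1$, and if $f(x)<0$ then $x=0$. Both are impossible, so $f(x)=0$. Polynomials over $F$ therefore have the intermediate value property, and $F$ is real closed.

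Finally, if $R$ is Dedekind complete, then so is $[0,1]_F$, and hence $F\cong\mathbb R$. ∎

## 7 Conclusions and Future Work

We have determined when Nash's theorem holds for an affine commutative monad acting on a strict or a symmetric scale. In the strict case the effect acts as probability over a real closed field. In particular, if the utilities are ordered like the real line, it acts as the distribution monad chosen in [14]. In the symmetric case there are many more examples, but up to elementary extension each is a quotient of probability over a real closed field, and its existence theorem follows from the classical one.

Some questions are left open. For scales that are neither strict nor symmetric, Theorem 11 gives two real closed semirings, one for each half of an interval. We have not proved that this condition is sufficient, and our method would require lifting both semirings to a single field. We have also not classified non-affine monads, or non-strict scales under the weaker equilibrium notion discussed after Definition 2. Finally, we do not know when the elementary extension in Theorem 16 can be avoided.

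## References

[1] J. Aczél (1948): On mean values. *Bull. Amer. Math. Soc.* 54, 392–400.

[2] X. Allamigeon, S. Gaubert & F. Meunier (2020): Tropical complementarity problems and Nash equilibria. arXiv:2012.05314.

[3] R. Atkey, B. Gavranović, N. Ghani, C. Kupke, J. Ledent & F. Nordvall Forsberg (2021): Compositional game theory, compositionally. arXiv:2101.12045.

[4] J. Bolt, J. Hedges & P. Zahn (2019): Bayesian open games. arXiv:1910.03656.

[5] W. Briec & C. Horvath (2008): Nash points, Ky Fan inequality and equilibria of abstract economies in Max-Plus and B-convexity. *J. Math. Anal. Appl.* 341, 188–199.

[6] V. Bubelis (1979): On equilibria in finite games. *Int. J. Game Theory* 8, 65–79.

[7] P. Burai, G. Kiss & P. Szokol: Characterization of quasi-arithmetic means without regularity condition, arXiv:2107.07391 (2021); Constructive algebraic methods for bisymmetric means, arXiv:2611.10021 (2026).

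[8] C. C. Chang & H. J. Keisler (1990): *Model Theory*, 3rd edition. North-Holland.

[9] G. Cherlin & M. Dickmann (1983): Real closed rings II. Model theory. *Ann. Pure Appl. Logic* 25, 213–231.

[10] C. Daskalakis, P. Goldberg & C. Papadimitriou (2009): The complexity of computing a Nash equilibrium. *SIAM J. Comput.* 39, 195–259.

[11] G. A. Elliott (1979): On totally ordered groups, and $K_0$. In *Ring Theory, Waterloo 1978*, Lecture Notes in Math. 734, 1–49.

[12] A. J. Engler & A. Prestel (2005): *Valued Fields*. Springer.

[13] P. C. Fishburn (1971): On the foundations of game theory: the case of non-Archimedean utilities. *Int. J. Game Theory* 1, 65–71.

[14] N. Ghani, C. Kupke, A. Lambert & F. Nordvall Forsberg (2020): Compositional game theory with mixed strategies: probabilistic open games using a distributive law. *Proc. ACT 2019*, arXiv:2009.06831.

[15] P. H. Giang & P. P. Shenoy (2005): Two axiomatic approaches to decision making using possibility theory. *European J. Oper. Res.* 162, 450–467.

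[16] J. Ježek & T. Kepka (1983): *Medial Groupoids*. Academia, Prague.

[17] G. Kiss & K. Okamura (2026): On regularity-free characterization of bisymmetric means. arXiv:2611.23300.

[18] J. Nash (1951): Non-cooperative games. *Ann. of Math.* 54, 286–295.

[19] T. Radul: Games in possibility capacities with payoff expressed by fuzzy integral, *Fuzzy Sets and Systems* 434 (2022), 185–197; Equilibrium for max-plus payoff, arXiv:2603.05461 (2026).
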